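\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tp}{{\rm T}}
\newcommand{\bfSigma}{\mathbf{\Sigma}}
\newcommand{\bfLambda}{\mathbf{\Lambda}}
\newcommand{\SAM}{\bfSigma_{\rm SAM}}
\newcommand{\UTM}{\bfSigma_{\rm UTM}^{\lambda}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfw}{\mathbf{w}}
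\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theoremdup}{Theorem}
\newtheorem{propositiondup}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}

\title{Solving Trace-Penalized PCA via a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kao and Van Roy showed that a trace-penalized maximum-likelihood estimate of a factor model keeps the eigenvectors and the trace of the sample covariance matrix and soft-thresholds its eigenvalues. We prove this theorem in about a dozen lines, from one identity and the inequality $x-\log x\geq 1$. The argument needs no optimality conditions and no eigenvector alignment step, and it yields existence and uniqueness as well. We also give an elementary proof of their second theorem, on the bias that the thresholding removes, without calling on any limit theorem for random matrices.
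\end{abstract}

\section{Introduction}

A linear factor model describes a covariance matrix as a low-rank term plus residual noise. When all residual variances are equal and the rank is prescribed, principal component analysis (PCA) gives the maximum-likelihood fit \citep{Tipping99}. \citet{Kao13} replaced the rank constraint by a trace penalty, and called the result the \emph{uniform-residual trace-penalized maximum-likelihood} (UTM) estimate. Their main theorem solves the resulting convex program: subtract a constant from each sample eigenvalue, then raise the small ones to the common floor that restores the trace. A second theorem justifies the subtraction. In high dimension, the large sample eigenvalues exceed their ideal values by nearly the same amount.

Our main purpose is a simpler proof of the first theorem. The idea is to start from trace preservation, which the original proof derives last. We choose the floor so that a candidate estimate has the sample trace. The unknown residual variance then cancels from the comparison with any competitor, and the objective splits into two terms, both of which the candidate minimizes.

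We then treat the second theorem in a similar way, by writing down the answer and checking it. In a suitable basis each leading sample eigenvector is close to an explicit sequence with a geometric tail, and the bias can be read from two linear relations that this sequence satisfies. The conclusions of both theorems are known. What we offer is the proofs.

The only earlier proof of the first theorem that we know is that of \citet{Kao13}, and ours removes its three steps. First, they fix the residual variance and use the Karush--Kuhn--Tucker conditions with a matrix multiplier to show that an optimizer shares the sample eigenvectors. We never need to diagonalize the unknown matrix in the sample basis. Second, they return to those conditions to determine the eigenvalues. We only check that a product vanishes in each coordinate. Third, they differentiate in the residual precision to obtain the trace, which we have by construction. The coefficients in our identity are the eigenvalues of their multiplier, so the identity is an explicit dual certificate. Verifying a guess by such a certificate is a standard device \citep{Boyd04}, and the use of $x-\log x\geq1$ for the unpenalized Gaussian likelihood is classical (see, e.g., \citet{Anderson85}).

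Short arguments exist for neighboring problems. \citet{Shikhaliev19} give one for a rank constraint with a known or bounded noise floor. \citet[Lemma 2.2]{Tyler18} reduce orthogonally invariant penalties to problems about ordered eigenvalues. Applied to UTM, that route would need the reduction and then the solution of a constrained scalar problem. The identity below does the work of both.

The second theorem belongs to the study of spiked covariance matrices. \citet{Kao13} deduce it from an eigenvalue limit of \citet{Baik06} and two eigenvector limits of \citet{Paul07}, which carry nearly all of the difficulty. The streamlined account of those limits by \citet{Johnstone18} rests on the Marchenko--Pastur law, its Stieltjes transform, the convergence of extreme eigenvalues, and the concentration of quadratic forms. Our proof is longer than the deduction of Kao and Van Roy, but it replaces all of this background. It uses, and rederives, the band form of a Gaussian matrix that \citet[Section 2.2]{Bloemendal16} introduced to study near-critical spikes. That form extends the reductions of \citet{Trotter84} and \citet{Silverstein85}, and the latter already used a bidiagonal form to bound extreme eigenvalues. The study of outliers through tridiagonal models is also established practice; see \citet[Remark 1.3]{Bloemendal13} and \citet{Younes25}.

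\section{Problem Formulation}

Let $\bfx_{(1)},\ldots,\bfx_{(N)}\in\mathbb{R}^M$ be independent draws from ${\cal N}(0,\bfSigma_*)$. Write the sample covariance matrix and any one of its eigendecompositions as
$$\SAM=\frac1N\sum_{n=1}^N\bfx_{(n)}\bfx_{(n)}^\tp=\bfB\bfS\bfB^\tp ,$$
where $\bfB=[\bfb_1\ \cdots\ \bfb_M]$ is orthogonal, $\bfS=\diag(s_1,\ldots,s_M)$, and $s_1\geq\cdots\geq s_M\geq0$. The matrix $\SAM$ may be singular and may have repeated eigenvalues.

Given $\lambda\geq0$, UTM maximizes the Gaussian log-likelihood of the data minus $\lambda\tr\bfG$, over inverse covariance matrices $v\bfI-\bfG$ with $\bfG$ symmetric and positive semidefinite. Put $a=2\lambda/N$. After multiplication by $-2/N$ and removal of a constant, the problem reads
\begin{equation}\label{eq:UTM}
\begin{aligned}
\min_{\bfG\succeq0,\ v\geq0}\quad & f(\bfG,v)=\tr(\bfP\SAM)-\log\det\bfP+a\tr\bfG\\
\text{s.t.}\quad & \bfP=v\bfI-\bfG\succ0 .
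\end{aligned}
\end{equation}
An optimal pair $(\hat\bfG,\hat v)$ defines the estimate $\UTM=(\hat v\bfI-\hat\bfG)^{-1}$.

\section{Learning Algorithms}

The results of this section are deterministic. They reduce the computation of a trace-penalized estimate to one eigendecomposition. All proofs are in the appendix.

\subsection{Uniform Residual Variances}

The main result is Theorem 1 of \citet{Kao13}, to which we add existence and uniqueness.

\begin{theorem}\label{thm:UTM}
If $\lambda>0$ and $\SAM\neq0$, then (\ref{eq:UTM}) has exactly one optimal pair $(\hat\bfG,\hat v)$, and $\UTM=\bfB\diag(h_1,\ldots,h_M)\bfB^\tp$, where
\begin{equation}\label{eq:threshold}
h_m=\max\left\{s_m-\frac{2\lambda}{N},\frac1{\hat v}\right\},\qquad \sum_{m=1}^Mh_m=\sum_{m=1}^Ms_m .
\end{equation}
\end{theorem}

The two hypotheses exclude only trivial cases. If $\SAM=0$, then $f(0,v)=-M\log v$ and there is no optimum. If $\lambda=0$, the problem is ordinary maximum likelihood, since every $\bfP\succ0$ is feasible for large $v$. An optimum then exists only when $\SAM\succ0$, and it has $\bfP=\SAM^{-1}$. The constraint $\hat\bfG\succeq0$ says that $1/\hat v\leq s_M$, so (\ref{eq:threshold}) holds again. Thus the formula describes every optimal solution, whenever there is one.

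\subsection{Nonuniform Residual Variances}

\citet{Kao13} obtain their theorem from a lemma in which $v\bfI$ is replaced by a fixed diagonal matrix, and they use the lemma again when residual variances differ. We do not need it for either theorem, but the same splitting of the objective proves it in a few lines.

\begin{proposition}\label{prop:V}
Fix $\bfV\succ0$, and write $\bfV^{\frac12}(\SAM-a\bfI)\bfV^{\frac12}=\bfU\bfD\bfU^\tp$ with $\bfU$ orthogonal and $\bfD=\diag(d_1,\ldots,d_M)$. With $\bfV$ in place of $v\bfI$, problem (\ref{eq:UTM}) has a unique solution $\hat\bfG$, and $(\bfV-\hat\bfG)^{-1}=\bfV^{-\frac12}\bfU\bfH\bfU^\tp\bfV^{-\frac12}$, where $\bfH$ is diagonal with entries $h_m=\max\{d_m,1\}$.
\end{proposition}

\section{Analysis}

We now ask which eigenvalues ought to accompany the sample eigenvectors. Up to a constant, the expected log-likelihood of a fresh sample under the covariance matrix $\bfB\diag(h_1,\ldots,h_M)\bfB^\tp$ is
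$$-\frac12\sum_{i=1}^M\left(\log h_i+\frac{\bfb_i^\tp\bfSigma_*\bfb_i}{h_i}\right).$$
The best choice is therefore $h_i^*=\bfb_i^\tp\bfSigma_*\bfb_i$. The next result compares it with $s_i$.

\begin{theorem}\label{thm:bias}
Fix $\ell_1>\cdots>\ell_K>\sigma^2>0$. Let $M\to\infty$ with $M/N\to\rho\in(0,\infty)$, and let $\bfSigma_*$ have eigenvalues $\ell_1,\ldots,\ell_K,\sigma^2,\ldots,\sigma^2$. If $\ell_i>(1+\sqrt\rho)\sigma^2$, then almost surely
$$s_i\to c_i\ell_i,\qquad h_i^*\to\ell_i/c_i,\qquad s_i-h_i^*\to(2+\epsilon_i)\rho\sigma^2,$$
where
\begin{equation}\label{eq:constants}
c_i=1+\frac{\rho\sigma^2}{\ell_i-\sigma^2},\qquad
\epsilon_i=\frac{\sigma^2}{\ell_i-\sigma^2}+\frac{(1-\rho)\sigma^2}{\ell_i-(1-\rho)\sigma^2}.
\end{equation}
When $\rho<1$, we have $0<\epsilon_i<2\sigma^2/(\ell_i-\sigma^2)$.
\end{theorem}

This contains Theorem 2 of \citet{Kao13}, which asserts the third limit in probability when $\rho<1$ and $M/N-\rho=o(N^{-1/2})$. The first two limits explain the factor of two. The sample eigenvalue lies above $\ell_i$, and the ideal value below it, by the same ratio $c_i$. For a strong factor each gap is about $\rho\sigma^2$.

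\section{Conclusion}

Once the floor is chosen to preserve the trace, the UTM objective is a Gaussian divergence plus a nonnegative linear term, up to a constant. The thresholded matrix makes both vanish, and this is the whole proof of Theorem \ref{thm:UTM}. Our proof of Theorem \ref{thm:bias} depends on the rotation invariance of Gaussian data. That is the setting of \citet{Kao13}, but the resolvent arguments collected by \citet{Johnstone18} also cover other distributions, which ours does not.

\appendix

\section{Proofs}

We begin with the main theorem, whose proof uses no other result of this paper.

\begin{theoremdup}
If $\lambda>0$ and $\SAM\neq0$, then (\ref{eq:UTM}) has exactly one optimal pair $(\hat\bfG,\hat v)$, and $\UTM=\bfB\diag(h_1,\ldots,h_M)\bfB^\tp$, where
$$h_m=\max\left\{s_m-\frac{2\lambda}{N},\frac1{\hat v}\right\},\qquad \sum_{m=1}^Mh_m=\sum_{m=1}^Ms_m .$$
\end{theoremdup}
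\begin{proof}
Work in the basis $\bfB$, so that $\SAM=\bfS$. The continuous function $\tau\mapsto\sum_m\max\{s_m-a,\tau\}$ is less than $\tr\bfS$ at $0$ and tends to infinity, so it equals $\tr\bfS$ at some $\tau>0$. Put $h_m=\max\{s_m-a,\tau\}$ and $\bfH=\diag(h_1,\ldots,h_M)$. Since $\tr\bfH=\tr\bfS$, every feasible $\bfP=v\bfI-\bfG$ satisfies $\tr(\bfP(\bfS-\bfH))=\tr(\bfG(\bfH-\bfS))$. Hence
\begin{equation}\label{eq:identity}
f(\bfG,v)=\big[\tr(\bfP\bfH)-\log\det\bfP\big]+\sum_{m=1}^M(h_m-s_m+a)\,\bfG_{m,m}.
\end{equation}
The first term equals $\log\det\bfH+\sum_m(\mu_m-\log\mu_m)$, where the $\mu_m>0$ are the eigenvalues of $\bfH^{\frac12}\bfP\bfH^{\frac12}$. As $x-\log x\geq1$ with equality only at $x=1$, it is smallest exactly when $\bfP=\bfH^{-1}$. The second term is nonnegative, since $h_m\geq s_m-a$ and $\bfG\succeq0$.

The pair $v=1/\tau$, $\bfG=\bfI/\tau-\bfH^{-1}\succeq0$ minimizes both terms: it has $\bfP=\bfH^{-1}$, and for each $m$ either $h_m=s_m-a$ or $\bfG_{m,m}=0$. So this pair is optimal, and every optimal pair has $\bfP=\bfH^{-1}$. For fixed $\bfP$ the objective is $aMv$ plus a constant, so the optimal $v$ is unique too.
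\end{proof}

For Theorem \ref{thm:bias} we need one lemma. Let ${\cal H}$ be the space of square-summable real sequences, with standard basis $\bfe_1,\bfe_2,\ldots$. A finite matrix acts on ${\cal H}$ after padding with zeros, and $\|\cdot\|$ denotes the Euclidean or operator norm. Fix $K\geq1$, let $\bfT$ be the shift $\bfT\bfe_j=\bfe_{j+K}$, and put
$$\bfA=\bfI+\sqrt\rho\,\bfT .$$
The lemma says that a rotated Gaussian matrix converges to $\bfA$. The rotations are those of \citet{Bloemendal16}.

\begin{lemma}\label{lem:band}
Let $\bfZ$ be $M\times N$ with independent ${\cal N}(0,1/N)$ entries, where $M\to\infty$ and $M/N\to\rho\in(0,\infty)$. There are orthogonal matrices $\bfQ_1,\bfQ_2$, depending on $\bfZ$, such that $\bfQ_1$ fixes $\bfe_1,\ldots,\bfe_K$ and $\bfW=\bfQ_1\bfZ\bfQ_2$ almost surely satisfies
$$\limsup\|\bfW\|\leq1+\sqrt\rho,\qquad \bfW\bfx\to\bfA\bfx,\quad\bfW^\tp\bfx\to\bfA^\tp\bfx\quad\text{for all }\bfx\in{\cal H}.$$
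\end{lemma}
\begin{proof}
For $j=1,\ldots,\min\{M,N\}$ in turn, apply two orthogonal transformations.
\begin{enumerate}
\item Transform columns $j,\ldots,N$ so that the part of row $j$ in these columns becomes its length followed by zeros.
\item If $j+K\leq M$, transform rows $j+K,\ldots,M$ so that the part of column $j$ in these rows becomes its length followed by zeros.
\end{enumerate}
Earlier rows and columns are unchanged, because they vanish in the positions affected. The first transformation is chosen from row $j$ alone and the second from column $j$ alone. By rotation invariance and induction, the entries with both indices above $j$ therefore remain independent ${\cal N}(0,1/N)$ variables. The final matrix $\bfW$ is supported on the main diagonal and the $K$ diagonals below it, with
$$\sqrt N\,\bfW_{j,j}\sim\chi_{N-j+1},\qquad \sqrt N\,\bfW_{j+K,j}\sim\chi_{M-K-j+1},$$
and with ${\cal N}(0,1/N)$ entries on the diagonals in between.

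Form $\bar\bfW$ by replacing each $\chi_d$ by $\sqrt d$ and each normal entry by $0$. We have $|\chi_d-\sqrt d|\leq|\chi_d^2-d|/\sqrt d$. Also ${\rm E}(\chi_d^2-d)^6=O(d^3)$, since in the sixth power of a sum of independent centered variables only terms with at most three distinct indices have nonzero mean. So the $O(M)$ nonzero entries of $\bfW-\bar\bfW$ have sixth moments $O(N^{-3})$, and the largest in absolute value exceeds a given $\delta>0$ with probability $O(M^{-2})$. The norm of a matrix supported on one diagonal is its largest absolute entry. By the Borel--Cantelli lemma, $\|\bfW-\bar\bfW\|\to0$ almost surely.

Finally, the two diagonals of $\bar\bfW$ give $\|\bar\bfW\|\leq1+\sqrt{M/N}$. For fixed $j$ we have $\bar\bfW\bfe_j\to\bfA\bfe_j$ and $\bar\bfW^\tp\bfe_j\to\bfA^\tp\bfe_j$, and the norm bound extends these limits to all of ${\cal H}$.
\end{proof}

\begin{theoremdup}
Fix $\ell_1>\cdots>\ell_K>\sigma^2>0$. Let $M\to\infty$ with $M/N\to\rho\in(0,\infty)$, and let $\bfSigma_*$ have eigenvalues $\ell_1,\ldots,\ell_K,\sigma^2,\ldots,\sigma^2$. If $\ell_i>(1+\sqrt\rho)\sigma^2$, then almost surely
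$$s_i\to c_i\ell_i,\qquad h_i^*\to\ell_i/c_i,\qquad s_i-h_i^*\to(2+\epsilon_i)\rho\sigma^2,$$
with $c_i$ and $\epsilon_i$ as in (\ref{eq:constants}). When $\rho<1$, we have $0<\epsilon_i<2\sigma^2/(\ell_i-\sigma^2)$.
\end{theoremdup}
\begin{proof}
Rescale and rotate so that $\sigma=1$ and $\bfSigma_*=\bfLambda=\diag(\ell_1,\ldots,\ell_K,1,\ldots,1)$. Then $\SAM=\bfLambda^{\frac12}\bfZ\bfZ^\tp\bfLambda^{\frac12}$, with $\bfZ$ as in Lemma \ref{lem:band}. Since $\bfQ_1$ commutes with $\bfLambda$, neither $s_i$ nor $h_i^*$ changes if we replace $\bfb_i$ by $\bfQ_1\bfb_i$ and $\SAM$ by
$$\bfJ=\bfQ_1\SAM\bfQ_1^\tp=\bfLambda^{\frac12}\bfW\bfW^\tp\bfLambda^{\frac12}.$$
Extend $\bfLambda$ to ${\cal H}$ by ones on the diagonal, and fix an outcome for which the lemma's conclusions hold.

\emph{Explicit eigenvectors.} Suppose $\ell_j>1+\sqrt\rho$, so that $q=\sqrt\rho/(\ell_j-1)<1$. Define
$$\bfy_j=\bfe_j+q\,\bfe_{j+K}+q^2\bfe_{j+2K}+\cdots,\qquad \bfw_j=\bfLambda^{-\frac12}\bfy_j .$$
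From $\bfT^\tp\bfy_j=q\bfy_j$ and $q\bfT\bfy_j=\bfy_j-\bfe_j$ we get
\begin{equation}\label{eq:relations}
\bfA^\tp\bfy_j=c_j\bfy_j,\qquad \bfA\bfy_j=\ell_j\bfy_j-(\ell_j-1)\bfe_j=\ell_j\bfLambda^{-1}\bfy_j .
\end{equation}
With $\theta_j=c_j\ell_j$, the lemma now gives
\begin{equation}\label{eq:approx}
\bfJ\bfw_j\to\bfLambda^{\frac12}\bfA\bfA^\tp\bfy_j=\theta_j\bfw_j .
\end{equation}
As $\bfJ$ is symmetric, it has an eigenvalue $\theta_j+o(1)$.

\emph{Ordering.} The map $\ell\mapsto\ell+\rho\ell/(\ell-1)$, which sends $\ell_j$ to $\theta_j$, is strictly increasing on $[1+\sqrt\rho,\infty)$ and starts at $(1+\sqrt\rho)^2$. If $\ell_k>1+\sqrt\rho$, there are thus eigenvalues near the $k$ distinct points $\theta_1>\cdots>\theta_k$, and so
\begin{equation}\label{eq:count}
\limsup s_{k+1}<\theta_k\quad\Longrightarrow\quad s_j\to\theta_j\ \text{ for all }j\leq k .
\end{equation}
On vectors whose first $K$ coordinates vanish, the quadratic form of $\bfJ$ is that of $\bfW\bfW^\tp$. The min--max principle gives $s_{K+1}\leq\|\bfW\|^2\leq(1+\sqrt\rho)^2+o(1)$. Hence the premise of (\ref{eq:count}) holds for $k=K$ whenever $\ell_K>1+\sqrt\rho$.

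We need the premise for $k=i$, and have just proved it if $i=K$. If $i<K$, keep $\bfW$ and raise $\ell_{i+1},\ldots,\ell_K$ to fixed, strictly decreasing values strictly between $\max\{\ell_{i+1},1+\sqrt\rho\}$ and $\ell_i$. This cannot decrease $s_{i+1}$, because $\bfJ$ has the same nonzero eigenvalues as $\bfW^\tp\bfLambda\bfW$. For the raised values, (\ref{eq:count}) with $k=K$ shows that the $(i+1)$st eigenvalue has a limit below $\theta_i$. For the original values, therefore, $\limsup s_{i+1}<\theta_i$, and $s_j\to\theta_j$ for all $j\leq i$.

\emph{The bias.} For large $M$, every eigenvalue of $\bfJ$ other than $s_i$ is now at least some fixed $\delta>0$ away from $\theta_i$. The component of $\bfw_i$ orthogonal to $\bfb_i$ has norm at most $\|\bfJ\bfw_i-\theta_i\bfw_i\|/\delta$, which tends to $0$ by (\ref{eq:approx}). So $\bfb_i\to\bfw_i/\|\bfw_i\|$ up to sign, and
$$h_i^*=\bfb_i^\tp\bfLambda\bfb_i\to\frac{\|\bfy_i\|^2}{\|\bfw_i\|^2}=\frac{\ell_i}{c_i},$$
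because (\ref{eq:relations}) gives $c_i\|\bfy_i\|^2=\bfy_i^\tp\bfA\bfy_i=\ell_i\|\bfw_i\|^2$. Subtracting the two limits,
$$c_i\ell_i-\frac{\ell_i}{c_i}=\frac{\rho\ell_i}{\ell_i-1}+\frac{\rho\ell_i}{\ell_i-1+\rho}
=\rho\left(2+\frac1{\ell_i-1}+\frac{1-\rho}{\ell_i-1+\rho}\right).$$
For $\rho<1$ the last fraction lies strictly between $0$ and $1/(\ell_i-1)$, which gives the bounds on $\epsilon_i$.
\end{proof}

\begin{propositiondup}
Fix $\bfV\succ0$, and write $\bfV^{\frac12}(\SAM-a\bfI)\bfV^{\frac12}=\bfU\bfD\bfU^\tp$ with $\bfU$ orthogonal and $\bfD=\diag(d_1,\ldots,d_M)$. With $\bfV$ in place of $v\bfI$, problem (\ref{eq:UTM}) has a unique solution $\hat\bfG$, and $(\bfV-\hat\bfG)^{-1}=\bfV^{-\frac12}\bfU\bfH\bfU^\tp\bfV^{-\frac12}$, where $\bfH$ is diagonal with entries $h_m=\max\{d_m,1\}$.
\end{propositiondup}
\begin{proof}
Substitute $\bfG=\bfV^{\frac12}\bfU\bfG'\bfU^\tp\bfV^{\frac12}$. The constraints become $\bfG'\succeq0$ and $\bfP'=\bfI-\bfG'\succ0$. Up to additive constants, the objective becomes $-\tr(\bfG'\bfD)-\log\det\bfP'$, or
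$$\big[\tr(\bfP'\bfH)-\log\det\bfP'\big]+\sum_{m=1}^M(h_m-d_m)\,\bfG'_{m,m}.$$
As in (\ref{eq:identity}), the first term is smallest exactly when $\bfP'=\bfH^{-1}$, and the second is nonnegative. The point $\bfG'=\bfI-\bfH^{-1}$ is feasible, minimizes the first term and makes the second vanish. It is therefore the unique solution.
\end{proof}

\end{document}
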